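# Study of the Number of Subbands Needed by Sparsity-Aware Subband Adaptive Filters with Small Step Sizes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Analyses of sparsity-aware normalized subband adaptive filter (NSAF) algorithms often assume that enough subbands remove the effect of input color. We determine how many are needed for stationary Gaussian inputs, paraunitary filter banks and a vanishing step size. The goal is to identify every $Q$-sparse system of length $M$ at a normalized rate that does not depend on the input spectrum. The bank may depend on a bound on the spectral dynamic range, but not on the spectrum itself. For autoregressive inputs of fixed order $p\ge2$, $\Theta(\log Q)$ subbands are necessary and sufficient, whereas the ideal uniform bank needs order $Q$. The upper bound is attained by a finite impulse response bank with overlapping hashed passbands, together with an $l_1$-norm attractor of decreasing intensity. The answer becomes $\Theta(Q)$ for rational spectra of fixed order and $\Theta(M)$ for unrestricted spectra. The lower bounds hold for every bounded, unprojected zero attractor whose intensity is at most of the order of the step size. The independence assumption is not used.

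## 1. Introduction

The NSAF algorithm of Lee and Gan [1] splits the input into $N$ subbands and normalizes each by its own energy. This flattens the spectrum that governs convergence [2]. Choi [3] added zero attractors for sparse systems. Yu, Zhao, de Lamare and Lu [4] simplified them into the quasi algorithms $l_1$-qNSAF and $l_1$-qRNSAF, analyzed these for paraunitary banks, and made the intensity adjustable. Proximal and robust versions followed [5], [6], and [7] is a recent survey.

The simplified steady-state formulas and the intensity rule of [4] rest on its Assumption 6, which treats the subband inputs as white for large $N$. The same assumption is used in [5]. Neither paper quantifies how large $N$ must be, or whether sparsity reduces it.

The closest quantitative result known to us is due to Beaufays [8]. It shows that an $M$-point cosine transform with power normalization has asymptotically bounded eigenvalue spread for first-order autoregressive (AR) inputs. Signal-matched banks [9] whiten by adapting to the input, and fixed preconditioning filters have been studied for the different task of sequence prediction [10]. We know of no earlier bound on the least number of subbands over all paraunitary banks.

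Our contributions concern Gaussian inputs and the small-step limit:

1) We construct a finite impulse response (FIR) paraunitary bank with $O_p(\log Q)$ subbands. With it, $l_1$-qNSAF converges at a normalized rate depending only on $p$, for all AR($p$) inputs within any prescribed dynamic range. This is exponentially fewer subbands than the ideal uniform bank needs.

2) We prove that no paraunitary bank improves on the order $\log Q$, even for AR(2) inputs.

3) We show that one spectral notch raises the requirement to order $Q$. For unrestricted spectra and $Q\ge2$, a positive color-independent rate exists exactly when $N\ge M$.

The construction borrows frequency hashing from sparse Fourier algorithms [11], the separation idea of superimposed codes [12], and linear hash functions [13]. What is new is their use at several scales inside one critically sampled paraunitary bank.

Concerning notation, $\int$ without limits is the average over $\omega\in[-\pi,\pi]$, and $\|\cdot\|$ is the Euclidean or operator norm. The Fourier transform of $\mathbf v$ is $V$. The symbol $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$.

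Section 2 states the model and the main result. Section 3 reduces convergence to a spectral quantity. Section 4 constructs the banks, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Sparsity-aware NSAF algorithms

### 2.1 The algorithms

Let $d(n)=\mathbf u^T(n)\mathbf w^o+\eta(n)$, where $\mathbf w^o\in\mathbb R^M$ and $M\ge3$. The analysis filter $H_i$ produces the signal $u_i(n)$ and the decimated noise $\eta_i(k)$. Put $\mathbf u_i(k)=[u_i(kN),\dots,u_i(kN-M+1)]^T$. Starting from $\mathbf w(0)=\mathbf 0$, the quasi algorithms of [4] are

$$\mathbf w(k+1)=\mathbf w(k)+\mu\mathbf A(k)(\mathbf w^o-\mathbf w(k))+\mu\mathbf B(k)-\beta(k)f(\mathbf w(k)),\tag{1}$$

$$\mathbf A(k)=\sum_{i=0}^{N-1}\frac{\mathbf u_i(k)\mathbf u_i^T(k)}{\|\mathbf u_i(k)\|^2},\qquad \mathbf B(k)=\sum_{i=0}^{N-1}\frac{\eta_i(k)\mathbf u_i(k)}{\|\mathbf u_i(k)\|^2}.$$

The choice $f=\mathrm{sgn}$ gives $l_1$-qNSAF. The entrywise choice $\mathrm{sgn}(w)/(|w|+\varepsilon)$ gives $l_1$-qRNSAF.

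**Assumption 1**: The input is stationary, zero-mean and Gaussian. Its spectrum $S$ has finite dynamic range $\kappa(S)=\sup S/\inf S$. The noise is zero-mean, white, Gaussian and independent of the input.

**Assumption 2**: The bank is real, FIR and paraunitary, so the matrix $[H_i(\omega+2\pi\nu/N)]_{i,\nu=0}^{N-1}$ is unitary.

An *ideal bank* is a measurable family with $H_i(-\omega)=\overline{H_i(\omega)}$ for which this matrix is unitary almost everywhere. For both kinds of bank, the even functions $g_i=N|H_i|^2$ satisfy

$$\sum_i g_i(\omega)=N,\qquad \sum_\nu g_i(\omega+2\pi\nu/N)=N,\qquad \int g_i=1.\tag{2}$$

**Assumption 3**: The map $f$ is bounded and measurable, with $\mathbf w^Tf(\mathbf w)\ge0$. The ratio $\beta(k)/\mu$ is nonnegative and bounded by a constant independent of $k$ and $\mu$. The intensity $\beta(k)$ may depend on $\mathbf w^o$, on the input, and on the subband noise before iteration $k$.

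This covers both attractors above with any bounded penalty weight. It covers the adaptive rule of [4] if that rule is clipped at a multiple of $\mu$.

### 2.2 Main result

We measure time by $t=\mu kN/M$ and write the mean square deviation as

$$\mathrm{MSD}_\mu(t)=E\big\|\mathbf w^o-\mathbf w(\lfloor tM/(\mu N)\rfloor)\big\|^2.$$

Let $\mathrm{AR}_p$ consist of the even spectra proportional to $\prod_{m=1}^p|e^{\mathrm j\omega}-z_m|^{-2}$ with $|z_m|<1$. Let $\mathrm{ARMA}_p$ consist of the ratios of two such spectra, and let $\mathrm{ALL}$ contain all spectra of finite dynamic range.

We say that $N$ subbands *attain the rate* $\gamma$ on a class $\mathcal S$ if, for every finite $\kappa$, some $N$-band bank and some attractor satisfying Assumptions 2 and 3 give

$$\limsup_{\mu\to0}\mathrm{MSD}_\mu(t)\le e^{-\gamma t}\qquad(t>0).\tag{3}$$

This must hold for all $S\in\mathcal S$ with $\kappa(S)\le\kappa$ and all unit vectors $\mathbf w^o$ with at most $Q$ nonzero entries. The least such $N$ is denoted by $N_\gamma(\mathcal S)$.

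**Theorem 1**: *For every $p\ge2$ there is $\gamma_p\in(0,1]$ with the following property. If $0<\gamma\le\gamma_p$, $Q$ is sufficiently large in terms of $\gamma$, and $M\ge Q$, then*

$$\tfrac1{13}\log_2Q\le N_\gamma(\mathrm{AR}_p)\le C_p\log_2Q,\tag{4}$$

$$\gamma Q/312\le N_\gamma(\mathrm{ARMA}_p)\le192\,pQ,\tag{5}$$

$$M\le N_\gamma(\mathrm{ALL})\le2M.\tag{6}$$

*The upper bounds are attained by $l_1$-qNSAF with a deterministic, geometrically decreasing intensity.*

## 3. Performance analysis

### 3.1 Transient behavior

Define

$$\mathbf G=\frac MN E\{\mathbf A(k)\},\qquad \mathcal C_Q=\{\mathbf v:\|\mathbf v\|_1\le4\sqrt Q\,\|\mathbf v\|\}.$$

The whiteness approximation replaces $\mathbf G$ by $\mathbf I$. Every unit vector in $\mathcal C_Q$ satisfies $|V|^2\le16Q$.

**Lemma 1**: *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $\mathbf v^T\mathbf G\mathbf v\ge\gamma\|\mathbf v\|^2$ on $\mathcal C_Q$, where $\gamma>0$. Then (3) holds for every $Q$-sparse unit vector $\mathbf w^o$ when $f=\mathrm{sgn}$ and*

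$$\beta(k)=\frac{\mu N}{M}\,\lambda\Big(\frac{\mu kN}{M}\Big),\qquad \lambda(t)=\frac{\gamma e^{-\gamma t/2}}{4\sqrt Q}.\tag{7}$$

*(b) If (3) holds for a unit vector $\mathbf w^o=\mathbf v$ and an attractor satisfying Assumption 3, then $\mathbf v^T\mathbf G\mathbf v\ge\gamma/6$.*

The proof is in Appendix A. Part (a) combines restricted eigenvalues [14], continuation [15] and averaging [16].

**Remark 1**: Since $\operatorname{tr}\mathbf G=M$, some coordinate vector has $\mathbf v^T\mathbf G\mathbf v\le1$. By (b), no bank attains a rate above 6, so a constant rate is the best possible order.

### 3.2 Spectral form

For an FIR or ideal bank, let

$$\Psi(\mathbf v)=\frac1N\sum_{i=0}^{N-1}\frac{\int g_iS|V|^2}{\int g_iS}.\tag{8}$$

**Lemma 2**: *Under Assumptions 1 and 2, $\mathbf v^T\mathbf G\mathbf v\ge\frac2\pi\Psi(\mathbf v)$. If $M\ge4N\kappa(S)$, then also $\mathbf v^T\mathbf G\mathbf v\le2\Psi(\mathbf v)$.*

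*Proof*: Let $\mathbf u=\mathbf u_i(k)$ have covariance $\mathbf R$. The $i$th ratio in (8) equals $M\mathbf v^T\mathbf R\mathbf v/\operatorname{tr}\mathbf R$. By the Cauchy–Schwarz inequality,

$$\frac2\pi\mathbf v^T\mathbf R\mathbf v=(E|\mathbf v^T\mathbf u|)^2\le E\Big\{\frac{(\mathbf v^T\mathbf u)^2}{\|\mathbf u\|^2}\Big\}\operatorname{tr}\mathbf R.$$

This proves the first claim. Next, write $\|\mathbf u\|^{-2}=\int_0^\infty e^{-x\|\mathbf u\|^2}dx$. Gaussian integration gives

$$E\frac{(\mathbf v^T\mathbf u)^2}{\|\mathbf u\|^2}=\int_0^\infty\frac{\mathbf v^T\mathbf R(\mathbf I+2x\mathbf R)^{-1}\mathbf v}{\det(\mathbf I+2x\mathbf R)^{1/2}}\,dx.$$

Concavity of the logarithm bounds the determinant below by $(1+2x\|\mathbf R\|)^{\operatorname{tr}\mathbf R/\|\mathbf R\|}$. By (2) and the hypothesis,

$$\operatorname{tr}\mathbf R\ge(M/N)\inf S\ge4\sup S\ge4\|\mathbf R\|.$$

The integral is therefore at most $\mathbf v^T\mathbf R\mathbf v/(\operatorname{tr}\mathbf R-2\|\mathbf R\|)\le2\mathbf v^T\mathbf R\mathbf v/\operatorname{tr}\mathbf R$. ∎

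### 3.3 FIR realization

**Lemma 3**: *Let an ideal bank be constant on each interval $(l\pi/P,(l+1)\pi/P)$, where $N$ divides $P$. For $0<\epsilon<1$, there is a real FIR paraunitary $N$-band bank, of length at most $(2P/\epsilon)^C$, with $\int|g_i-g_i'|\le\epsilon$ for all $i$.*

Appendix B proves this by a quantitative form of the density argument for polynomial loops [17].

To apply the lemma, scale $S$ into $[1,\kappa]$ and take a unit vector $\mathbf v\in\mathcal C_Q$. Each denominator in (8) is at least 1 and changes by at most $\kappa\epsilon$. Each numerator changes by at most $16Q\kappa\epsilon$, and each ratio is at most $16Q$. Hence

$$|\Psi(\mathbf v)-\Psi'(\mathbf v)|\le32Q\kappa\epsilon.\tag{9}$$

For the upper bounds in Theorem 1, it thus suffices to bound $\Psi$ below on the unit vectors of $\mathcal C_Q$ for a piecewise constant ideal bank.

## 4. Proposed filter banks

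A subband is useful at a frequency $\omega$ when it passes $\omega$ and rejects the resonances that would dominate its normalization. It need not be narrow or white. We therefore let each frequency belong to many subbands, arranged so that enough of them reject any given $p$ poles.

**Theorem 2**: *For all $p,Q,\kappa\ge1$ there is a real FIR paraunitary bank with*

$$N\le C_p\log_2(2\min\{Q,\kappa\})$$

*and length at most $C_p(Q\kappa)^C$ that has the following property. For every $M\ge3$ and every Gaussian input with $S\in\mathrm{AR}_p$ and $\kappa(S)\le\kappa$,*

$$\mathbf v^T\mathbf G\mathbf v\ge\gamma_p\|\mathbf v\|^2\qquad(\mathbf v\in\mathcal C_Q),$$

*where $\gamma_p>0$ depends only on $p$.*

For $Q=M$, this bounds the smallest eigenvalue of $\mathbf G$ using $O_p(\log M)$ subbands. The proof occupies Sections 4.1–4.3. Countable sets of frequencies are ignored throughout.

### 4.1 Hashing the frequency axis

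For $m\ge1$, let $b_m(\omega)\in\mathbb F_2$ equal 1 when $\cos(2^{m-1}\omega)<0$. These digits are even functions. The first $m$ of them are the Gray code labels of the $2^m$ dyadic subintervals of $[0,\pi]$.

If $N=2^{n_0}$, all digits after the first $n_0$ agree at the $N$ aliases $\omega+2\pi\nu/N$. The first $n_0$ digits take every value exactly once there, because the full digit sequence determines a frequency up to sign.

Set

$$q=\lceil\log_2(8p)\rceil,\qquad r=(8p+1)q,\qquad R=2^r,\qquad r_0=r+2.$$

Fix an integer *scale* $s\ge1$. For $h=0,\dots,8p$, the *intervals of level $h$* are the dyadic subintervals of length $\Lambda_h=\pi2^{-r_0-hs}$.

A *coloring* is a map $\chi=(\chi_0,\dots,\chi_{8p})$, where $\chi_h$ is a linear map from the first $r_0+hs$ digits to $\mathbb F_2^q$. It is *balanced* if its restriction to the first $r_0$ digits has rank $r$.

A *pattern* consists of an interval $I$ of level $8p$ and a list of at most $2p$ intervals, of any levels, that do not contain $I$. A coloring *resolves* the pattern if it is balanced and the color of $I$ occurs on none of the listed intervals.

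**Lemma 4**: *There is an integer $K=K(p)$ such that, for every integer $J_s\ge Ks$, some family of $J_s$ balanced colorings resolves every pattern of scale $s$ at least $J_s/4$ times.*

*Proof*: Choose the linear maps independently and uniformly. A random binary $r\times(r+2)$ matrix is rank deficient with probability below $1/4$.

A listed interval of level $h$ differs from $I$ in the first $r_0+hs$ digits. Hence $\chi_h$ agrees on the two intervals with probability $2^{-q}\le1/(8p)$. Each pattern is therefore resolved with probability at least $1/2$.

By Hoeffding's inequality, fewer than $J_s/4$ of $J_s$ independent colorings resolve it with probability at most $e^{-J_s/8}$. There are at most $2^{(2p+1)(r_0+8ps+1)}$ patterns, so a union bound succeeds for a suitable $K$. Finally, replace any unbalanced colorings by balanced ones. ∎

### 4.2 Rejecting the poles

For $S\in\mathrm{AR}_p$ and $\omega\in[0,\pi]$, put

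$$d_m(\omega)=|e^{\mathrm j\omega}-z_m|,\qquad \delta(\omega)=\min_md_m(\omega),\qquad \theta_m=|\arg z_m|,$$

with $\theta_m=0$ if $z_m=0$. Considering the distance to the ray through $z_m$ gives

$$d_m(\omega)\ge|\omega-\theta_m|/\pi.\tag{10}$$

**Lemma 5**: *Suppose $\delta(\omega)\ge2^{-8ps}$, and let $\sigma=2^{-r_0-s}$. There is a pattern of scale $s$ such that, in every coloring that resolves it, the color class $\Omega$ of $\omega$ satisfies*

$$\int 1_\Omega S\le4\,\delta(\omega)\,\sigma^{1-2p}S(\omega).\tag{11}$$

*Proof*: Write $d_m=d_m(\omega)$, and number the poles so that $\delta=\delta(\omega)=d_1$. Let

$$X_m=\{\xi\in[0,\pi]:d_m(\xi)<\sigma d_m\}.$$

Any two points of $X_m$ are less than $\pi\sigma d_m$ apart, and each is more than $d_m/2$ from $\omega$.

Take the least $h$ with $\Lambda_h\le d_m/2$. It exists because $\Lambda_{8p}\le\delta/2$. We claim that $\Lambda_h\ge\pi\sigma d_m$. For $h=0$ this follows from $d_m\le2\le2^s$. For $h>0$ it follows from $\Lambda_h>2^{-s-1}d_m$ and $2^{r_0}\ge2\pi$.

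Thus $X_m$ meets at most two intervals of level $h$, and neither contains $\omega$. List these intervals for all $m$, and let $I$ be the interval of level $8p$ containing $\omega$.

If this pattern is resolved, then $\Omega$ avoids every $X_m$. For $\xi\in\Omega\cap[0,\pi]$, (10) then gives

$$\frac{S(\xi)}{S(\omega)}\le\sigma^{2-2p}\,\frac{\delta^2}{\max\{\sigma\delta,\;|\xi-\theta_1|/\pi\}^2}.$$

The last fraction has integral $4\pi\delta/\sigma$ over the real line. Since $\Omega$ is symmetric, dividing by $\pi$ proves (11). ∎

### 4.3 Assembling the bank

**Step 1: Choice of colorings.** Let $Z=\min\{Q,\kappa\}$ and $\tau=2^{-p}/(64pZ)$. Let $s_*$ be the least power of two with $2^{-8ps_*}\le\tau$. Let $J$ be the least power of two with $J\ge4(K+1)s_*$.

For each scale $s=1,2,4,\dots,s_*$, take

$$J_s=\lceil J2^{-s-1}\rceil+Ks$$

colorings from Lemma 4. Their total number is at most $J/2+2(K+1)s_*\le J$. Index them by $l$, and set

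$$N=JR^2=2^{n_0}.$$

Then $n_0\ge r_0$ and $N\le C_p\log_2(2Z)$.

**Step 2: Paraunitarity.** Let $U_l\subset\mathbb F_2^{n_0}$ be the row space of coloring $l$ restricted to the first $n_0$ digits. It has $R$ elements. Choose vectors $\mathbf a_l\in\mathbb F_2^{n_0}$ successively so that

$$\mathbf a_l+\mathbf a_{l'}\notin U_l+U_{l'}\qquad(l'<l).\tag{12}$$

This is possible because at most $(J-1)R^2<N$ vectors are excluded at each step. With $\mathbf b=(b_1,\dots,b_{n_0})$, define

$$H_{l,c}(\omega)=\sqrt{R/N}\;(-1)^{\mathbf a_l\cdot\mathbf b(\omega)}\,1\{\chi^{(l)}(\omega)=c\},\qquad c\in\mathbb F_2^r.\tag{13}$$

Identify a set of aliases with $\mathbb F_2^{n_0}$ through $\mathbf b$. By balance, each filter is nonzero on $N/R$ aliases, so it has unit norm there. Distinct filters with the same $l$ have disjoint supports.

For $l\ne l'$, two supports are disjoint or meet in a coset of $(U_l+U_{l'})^\perp$. By (12), the product of the two signs sums to zero on such a coset. The rows (13) are therefore orthonormal.

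These rows depend only on the first $m_*=\max\{n_0,r_0+8ps_*\}$ digits. For each value of the digits $n_0+1,\dots,m_*$, complete them to a real orthogonal $N\times N$ matrix. The result is an ideal bank to which Lemma 3 applies with $P=2^{m_*}$. Since $2^{8ps_*}\le\max\{2^{8p},\tau^{-2}\}$, we have $P\le C_pZ^2$.

**Step 3: The spectral bound.** Let $\Omega_l(\omega)$ be the class of $\omega$ in coloring $l$. Keeping only the filters (13) in (8), we obtain

$$\Psi(\mathbf v)\ge\int W|V|^2,\qquad W(\omega)=\frac1N\sum_l\frac{S(\omega)}{\int1_{\Omega_l(\omega)}S}.$$

Suppose $\delta(\omega)\ge\tau$. Take the least of the scales $1,2,4,\dots,s_*$ with $\delta(\omega)\ge2^{-8ps}$. Then $\delta(\omega)\le2^{4p+1}2^{-4ps}$, by minimality if $s>1$ and because $\delta\le2$ if $s=1$.

The right side of (11) is consequently at most $D2^{-s}S(\omega)$, where $D=2^{4p+3+(2p-1)r_0}$. By Lemmas 4 and 5,

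$$W(\omega)\ge\frac1N\cdot\frac{J_s}{4}\cdot\frac{2^s}{D}\ge\frac1{8R^2D}.\tag{14}$$

It remains to consider the frequencies with $\delta(|\omega|)<\tau$.

*Case 1: $Z=Q$.* By (10), they occupy a fraction at most $2p\tau$ of the circle. For a unit vector in $\mathcal C_Q$, they carry at most $32pQ\tau\le1/2$ of the energy of $V$.

*Case 2: $Z=\kappa$.* The monic polynomial $\prod_m(z-z_m)$ has modulus at least 1 somewhere on the unit circle, and hence at least $\kappa^{-1/2}$ everywhere on it. Thus $\delta\ge2^{1-p}\kappa^{-1/2}\ge\tau$, and there are no such frequencies.

In both cases $\Psi(\mathbf v)\ge1/(16R^2D)$ for all unit $\mathbf v\in\mathcal C_Q$. Apply Lemma 3 with $\epsilon=1/(1024R^2DQ\kappa)$. Then (9) and Lemma 2 give $\mathbf v^T\mathbf G\mathbf v\ge1/(16\pi R^2D)$. This proves Theorem 2. ∎

Together with Lemma 1(a), this gives the upper bound in (4).

### 4.4 Uniform banks

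In the ideal uniform bank, $H_i$ is the indicator of $i\pi/N<|\omega|<(i+1)\pi/N$.

**ARMA inputs.** Take $N=192pQ$. Discard every band at distance less than $\pi/N$ from the angle $|\arg z|$ of one of the $2p$ poles and zeros. At most $6p$ bands are discarded. For a unit $\mathbf v\in\mathcal C_Q$, they carry at most $16Q\cdot6p/N=1/2$ of the energy.

On the positive half of any other band, the distance to each root is at least $1/N$ by (10), and it varies by at most $\pi/N$. Hence $S$ varies there by a factor of at most $(1+\pi)^{4p}$. It follows that $\Psi(\mathbf v)\ge\frac12(1+\pi)^{-4p}$.

**Unrestricted inputs.** We use Gröchenig's sampling argument [18]. For a unit $\mathbf v$, center the tap indices so that $\int|V'|^2\le(M-1)^2/4$.

On each band in $[0,\pi]$, replace $V$ by its value at a point where $|V|$ is least. Wirtinger's inequality states that $\|F-F(c)\|_{L^2(I)}\le(2|I|/\pi)\|F'\|_{L^2(I)}$ for $c\in I$. The replacement therefore changes $V$ by at most $(M-1)/N$ in root mean square. Each ratio in (8) is at least the minimum of $|V|^2$ on its band, so for every spectrum

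$$\Psi(\mathbf v)\ge\Big(1-\frac{M-1}N\Big)^2\qquad(N\ge M).\tag{15}$$

For $N=2M$ this is at least $1/4$. After decreasing $\gamma_p$ if necessary, Lemmas 1–3 give the upper bounds in (5) and (6).

**Remark 2**: The ideal uniform bank needs order $Q$ subbands to keep $\Psi$ bounded below, even for AR(1) inputs. For even $Q$, let $\mathbf v$ have $Q/2$ entries $Q^{-1/2}$ followed by $Q/2$ entries $-Q^{-1/2}$. Then $V(0)=0$, and on band $i\ge1$,

$$|V|^2\le\frac{16}{Q|1-e^{\mathrm j\omega}|^2}\le\frac{4N^2}{Qi^2}.$$

As the pole tends to 1, the ratio for band 0 tends to $|V(0)|^2=0$. Hence $\limsup\Psi(\mathbf v)<7N/Q$.

## 5. Lower bounds for all paraunitary banks

### 5.1 One resonance

With too few subbands, two well-separated frequencies are passed by the same filters. A resonance at one of them then masks the other.

**Theorem 3**: *For every $N$-band paraunitary bank and every integer $3\le T\le M$, there are $S\in\mathrm{AR}_2$ with $\kappa(S)\le32T^2$ and a $T$-sparse unit vector $\mathbf v$ such that*

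$$\Psi(\mathbf v)\le2^{14}\,4^N/\sqrt T.$$

*Proof*: Let $a=1-1/T$, let $\Pi(x)=(1-a^2)/|1-ae^{\mathrm jx}|^2$ be the Poisson kernel, and put $\tilde g_i=\Pi*g_i$. By (2), $\sum_i\tilde g_i=N$.

Take $2^N+1$ equally spaced points in $[\pi/4,3\pi/4]$, with spacing $\Delta=\pi2^{-N-1}$. At two of them, $\theta$ and $\phi$, the set $\mathcal I=\{i:\tilde g_i\ge T^{-1/2}\}$ is the same. Define

$$S(\omega)=|1-ae^{\mathrm j(\omega-\theta)}|^{-2}\,|1-ae^{\mathrm j(\omega+\theta)}|^{-2}.$$

One of the two factors is always at most 2, so $1/16\le S\le2T^2$. Also $S(\omega)\ge T\,\Pi(\omega-\theta)/8$. Consequently,

$$\int g_iS\ge\max\{1/16,\;T\tilde g_i(\theta)/8\}.\tag{16}$$

Let $\mathbf v$ be the normalization of $(\cos m\phi)_{m=0}^{T-1}$, padded with zeros. Since $\sum_m\cos^2m\phi\ge T/2-1/(2\sin\phi)\ge T/4$, we have

$$|V(\omega)|^2\le2F(\omega-\phi)+2F(\omega+\phi),\qquad F(x)=\frac1T\Big|\sum_{m=0}^{T-1}e^{\mathrm jmx}\Big|^2.$$

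With $y=|1-e^{\mathrm jx}|$, we have $F\le\min\{T,4/(Ty^2)\}$ and $\Pi\ge T/(1+T^2y^2)$. Thus $F\le5\Pi$, and $\int g_i|V|^2\le20\tilde g_i(\phi)$.

Where $\big||\omega|-\theta\big|<\Delta/2$, the bound on $F$ gives $|V|^2\le16\pi^2/(T\Delta^2)$. Elsewhere, (10) gives $S\le8\pi^2/\Delta^2$. Therefore

$$\frac{\int g_iS|V|^2}{\int g_iS}\le\frac{\pi^2}{\Delta^2}\Big(\frac{16}T+160\,\frac{\tilde g_i(\phi)}{\int g_iS}\Big).$$

By (16), the last fraction is at most $8\tilde g_i(\phi)/\sqrt T$ for $i\in\mathcal I$, and at most $16/\sqrt T$ otherwise. Its average over $i$ is at most $24/\sqrt T$. Hence $\Psi(\mathbf v)\le3856\cdot4^{N+1}/\sqrt T$. ∎

Now suppose that $N\le\log_2Q$ subbands attain the rate $\gamma$ on $\mathrm{AR}_p$. Take $T=\lfloor Q^{1/3}\rfloor$, and apply Theorem 3 to the bank chosen for $\kappa=32T^2$. For large $Q$ we have $M\ge4N\kappa$. Lemmas 1(b) and 2 give $\gamma/6\le2^{15}4^N/\sqrt T$. Thus $N\ge\frac1{12}\log_2Q-O_\gamma(1)$, which completes (4).

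### 5.2 One notch

The lower bound in (5) is immediate if $Q\le4N$. Otherwise put $y=|1-e^{\mathrm j\omega}|$ and

$$S(\omega)=\frac{4/(NQ)+y^2}{N^{-2}+y^2}.$$

This spectrum lies in $\mathrm{ARMA}_1$, and $\kappa(S)\le Q/(4N)\le M/(4N)$.

We have $S\ge1/2$ outside the set $\{y<1/N\}$, which occupies a fraction at most $1/(2N)$ of the circle. Since $g_i\le N$, it follows that $\int g_iS\ge1/4$ for every filter of every bank.

Let $\mathbf v$ be the normalization of $(\sin(\pi m/(Q+1)))_{m=1}^Q$, padded with zeros. Then $\int y^2|V|^2=2-2\cos(\pi/(Q+1))\le\pi^2/Q^2$. By (2),

$$\Psi(\mathbf v)\le4\int S|V|^2\le\frac{16N}Q+\frac{4\pi^2N^2}{Q^2}\le\frac{26N}Q.$$

Lemmas 1(b) and 2 give $\gamma/6\le52N/Q$, which completes (5).

### 5.3 Comb spectra

Let $N<M$, and take the comb spectrum $S(\omega)=(1-a^2)/|1-ae^{\mathrm jN\omega}|^2$ with $0<a<1$.

The middle identity in (2) is the classical Nyquist property. It implies $\int g_i(\omega)F(N\omega)=\int F$ for every bounded $2\pi$-periodic $F$. Hence each subband signal of each bank has variance $1/N$ and lag-$N$ correlation coefficient $a$.

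Let $\mathbf v$ have entries $1/\sqrt2$ and $-1/\sqrt2$ at positions 1 and $N+1$. The Gaussian variables $X=\mathbf v^T\mathbf u_i(k)$ and $Y=u_i(kN)$ have variance ratio $1-a$. Therefore

$$E\frac{X^2}{\|\mathbf u_i(k)\|^2}\le E\min\Big\{1,\frac{X^2}{Y^2}\Big\}\le E\Big|\frac XY\Big|^{1/4}\le\big(E|X|^{1/2}\,E|Y|^{-1/2}\big)^{1/2}\le C(1-a)^{1/8}.$$

Thus $\mathbf v^T\mathbf G\mathbf v\le CM(1-a)^{1/8}$, which tends to zero as $a\to1$, uniformly over banks. By Lemma 1(b), no positive rate is attainable on $\mathrm{ALL}$ when $N<M$ and $Q\ge2$. By (15), a positive rate is attainable whenever $N\ge M$. This completes (6) and the proof of Theorem 1. ∎

## 6. Conclusions

For Gaussian inputs and small step sizes, color-independent convergence of the quasi sparsity-aware NSAF requires order $\log Q$, $Q$ or $M$ paraunitary subbands. These orders correspond to AR spectra of fixed order $p\ge2$, rational spectra of fixed order, and unrestricted spectra. Uniform banks have the optimal order in the last two cases and are exponentially suboptimal in the first.

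The hashed bank establishes what is possible and is not yet a practical design. Its constants grow rapidly with $p$, and its length bound is polynomial in $Q$ and the dynamic range. Rates are compared at equal small step sizes, so the results do not determine the largest stable step size or the steady-state error at a fixed one.

## Appendix A: Proof of Lemma 1

We have $\mathbf 0\preceq\mathbf A(k)\preceq N\mathbf I$. Paraunitarity makes the variables $\eta_i(k)$ independent, and they are independent of the input. Since $M\ge3$ and $\mathbf u_i(k)$ is a nondegenerate Gaussian vector, $E\|\mathbf B(k)\|^2<\infty$. Gaussian processes with spectral densities are mixing, so $(\mathbf A(k),\mathbf B(k))$ is stationary and ergodic.

**Part (a).** Let $\mathbf x=\mathbf w-\mathbf w^o$ and $\mu N\le1$. Then $\|\mathbf I-\mu\mathbf A(k)\|\le1$, and

$$\|\mathbf x(k)\|\le1+\mu\sum_{l<k}\|\mathbf B(l)\|+\sqrt M\,\lambda(0)\,\frac{\mu kN}M.\tag{A1}$$

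By the ergodic theorem, the linear interpolations of $\mathbf x$ in the time $t$ are almost surely bounded and asymptotically equicontinuous on compact intervals as $\mu\to0$. Every sequence of them has a locally uniformly convergent subsequence, and each limit $\mathbf x(t)$ is locally Lipschitz.

Sparsity of $\mathbf w^o$ gives

$$\mathbf x^T\mathrm{sgn}(\mathbf w)\ge\|\mathbf w\|_1-\|\mathbf w^o\|_1\ge\|\mathbf x\|_1-2\sqrt Q\,\|\mathbf x\|.$$

One step of (1) therefore increases $\frac12\|\mathbf x\|^2$ by at most

$$-\mu\mathbf x^T\mathbf A\mathbf x+\mu\mathbf x^T\mathbf B+\beta\big(2\sqrt Q\|\mathbf x\|-\|\mathbf x\|_1\big)+O\big(\mu^2(1+\|\mathbf x\|^2+\|\mathbf B\|^2)\big).$$

Sum this over a time interval. The last terms total $O(\mu)$. For the first two, approximate the limit path uniformly by a step function and apply the ergodic theorem on each step. We obtain, for almost every $t$,

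$$\frac12\frac d{dt}\|\mathbf x\|^2\le-\mathbf x^T\mathbf G\mathbf x+\lambda\big(2\sqrt Q\|\mathbf x\|-\|\mathbf x\|_1\big).\tag{A2}$$

Put $\rho=e^{-\gamma t/2}$, so that $2\sqrt Q\lambda=\gamma\rho/2$, and suppose that $\|\mathbf x\|>\rho$. If $\mathbf x\in\mathcal C_Q$, the right side of (A2) is at most

$$-\gamma\|\mathbf x\|^2+\gamma\rho\|\mathbf x\|/2\le-\gamma\rho\|\mathbf x\|/2.$$

If $\mathbf x\notin\mathcal C_Q$, the attractor term alone gives the same bound. Thus $d\|\mathbf x\|/dt\le d\rho/dt$ almost everywhere on $\{\|\mathbf x\|>\rho\}$. As $\|\mathbf x(0)\|=1$, every limit path satisfies $\|\mathbf x(t)\|\le\rho(t)$.

For fixed $t$, the right side of (A1) converges in mean square. The squared errors are hence uniformly integrable, and (3) follows.

**Part (b).** Let $2\mu N\le1$ and $\mathbf y=\mathbf w+\mu\mathbf A(\mathbf v-\mathbf w)-\beta f(\mathbf w)$. Using $\mathbf w^Tf\ge0$ and $\mathbf A^2\preceq N\mathbf A$,

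$$\begin{aligned}\|\mathbf y\|^2&\le\|\mathbf w\|^2+2\mu\mathbf w^T\mathbf A(\mathbf v-\mathbf w)+\mu(\mathbf v-\mathbf w)^T\mathbf A(\mathbf v-\mathbf w)+2\beta^2\|f\|^2\\&=\|\mathbf w\|^2+\mu\big(\mathbf v^T\mathbf A\mathbf v-\mathbf w^T\mathbf A\mathbf w\big)+O(\mu^2).\end{aligned}$$

The current subband noise is independent of the input and of $\mathbf y$, so $E\|\mathbf w(k+1)\|^2=E\|\mathbf y\|^2+O(\mu^2)$. Summing up to time $t$ gives $E\|\mathbf w\|^2\le t\,\mathbf v^T\mathbf G\mathbf v+O(\mu)$. By the triangle inequality,

$$\liminf_{\mu\to0}\sqrt{\mathrm{MSD}_\mu(t)}\ge1-\sqrt{t\,\mathbf v^T\mathbf G\mathbf v}.$$

At $t=2/\gamma$, (3) forces $\mathbf v^T\mathbf G\mathbf v\ge\gamma(1-e^{-1})^2/2>\gamma/6$. ∎

## Appendix B: Proof of Lemma 3

With $\omega_\nu=(\theta+2\pi\nu)/N$, define the polyphase matrix

$$\mathbf E_{il}(\theta)=N^{-1/2}\sum_\nu H_i(\omega_\nu)e^{\mathrm jl\omega_\nu},\qquad0\le i,l<N.$$

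It is unitary and satisfies $\mathbf E(-\theta)=\overline{\mathbf E(\theta)}$. Conversely, any such matrix defines a bank through $H_i(\omega)=N^{-1/2}\sum_l\mathbf E_{il}(N\omega)e^{-\mathrm jl\omega}$.

On each of $P/N$ subintervals of $(0,\pi)$, $\mathbf E$ is a constant matrix times $\mathrm{diag}(e^{\mathrm jl\theta/N})$. Divide its first row by its determinant, which leaves every $g_i$ unchanged. The result takes values in $SU(N)$ and is $N$-Lipschitz on each subinterval. It is therefore within $\epsilon$ of an $SU(N)$-valued step function with $O(P/\epsilon)$ steps.

Givens elimination writes any matrix in $SU(N)$ as a product of $N(N-1)/2$ two-coordinate $SU(2)$ factors, in a fixed order of coordinate pairs. Euler angles write each factor as a product of three matrices of the form

$$\exp\mathbf X(\varphi),\qquad\mathbf X(\varphi)=\begin{bmatrix}0&\varphi\\-\bar\varphi&0\end{bmatrix},\qquad|\varphi|\le\pi.$$

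Errors add in products of unitary matrices. It thus suffices to approximate each of these $O(N^2)$ factors within $O(\epsilon/N^2)$ in $L^2$.

Extend the step function $\varphi$ by $\varphi(-\theta)=\overline{\varphi(\theta)}$. Its Fourier coefficients $c_n$ are real, bounded by $\pi$, and $O(P/(\epsilon|n|))$. Truncation at a degree $n_1$ polynomial in $P/\epsilon$ gives an $L^2$ error of at most $\epsilon/N^2$. The exponential is 1-Lipschitz on skew-Hermitian matrices, so this error carries over to $\exp\mathbf X(\varphi)$.

The Lie product formula now gives

$$\Big\|\exp\sum_{|n|\le n_1}\mathbf X(c_ne^{\mathrm jn\theta})-\Big(\prod_{|n|\le n_1}\exp\mathbf X(c_ne^{\mathrm jn\theta}/n_2)\Big)^{n_2}\Big\|\le\frac{\pi^2(2n_1+1)^2}{n_2}.$$

A value of $n_2$ polynomial in $P/\epsilon$ makes this at most $\epsilon/N^2$. For real $c$,

$$\exp\mathbf X(ce^{\mathrm jn\theta})=\begin{bmatrix}\cos c&e^{\mathrm jn\theta}\sin c\\-e^{-\mathrm jn\theta}\sin c&\cos c\end{bmatrix}.$$

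The full product is hence a unitary trigonometric polynomial with real coefficients. Its degree is polynomial in $P/\epsilon$, and it is within $O(\epsilon)$ of the normalized $\mathbf E$ in $L^2$.

The corresponding filters satisfy $\int|H_i-H_i'|^2=O(\epsilon^2/N)$, so $\int|g_i-g_i'|=O(\epsilon)$ by the Cauchy–Schwarz inequality. Rescale $\epsilon$, and apply a common delay to make the filters causal. ∎
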